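# An FKG theorem for generalized odds ratios: which logits and which divergences imply positive association

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the FKG theorem, a multiway table with positive cell probabilities is associated if the local log-odds ratios of every pair of variables, given the others, are non-negative. We show that local logits may be replaced by continuation logits, or by the logits of any nested dichotomies of the ordered categories. The resulting condition is weaker than multivariate total positivity and is inherited by all marginal tables. It is also optimal among conditions of its kind. Suppose that each of three or more variables is given a family of logits comparing adjacent intervals. Then non-negative conditional log-odds ratios guarantee association if and only if they force the condition for some nested dichotomies. We then solve the same problem for the Cressie–Read scaled interactions of Forcina and Kateri, computed in the conditional two-way tables. Association is guaranteed in all dimensions for every power $\lambda$ if only local logits are allowed, and for no $\lambda$ if global logits are allowed. In the remaining cases it is guaranteed exactly for $\lambda\le0$ when just one of the two continuation types is allowed, and exactly for $\lambda=0$ when both are.

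## 1. Introduction

The link between ordered scores and positive dependence in RC association models goes back to Goodman (1981). It was carried over to other scales by Rom and Sarkar (1992) and Kateri and Papaioannou (1995), and to the generalized log-odds ratios (LORs) of Douglas et al. (1990) by Bartolucci and Forcina (2002). Forcina and Kateri (2019) joined these two lines of work. Their interactions depend on a divergence and on a logit type for each variable: local (L), global (G), continuation (C) or reverse continuation (R). For each pair of types they derived a form of positive dependence from non-negative interactions. These results concern two-way tables.

With more variables, a model typically controls the dependence of each pair given the others, and one needs to know whether its sign survives when variables are summed out. The standard answer is the theorem of Fortuin, Kasteleyn and Ginibre (1971). Non-negative conditional local LORs amount to multivariate total positivity (MTP$_2$). This property passes to marginal tables and makes any two increasing functions non-negatively correlated; see Karlin and Rinott (1980) and Fallat et al. (2017). By the argument of Holley (1974), the correlation inequality also holds whenever each variable is stochastically increasing in all the others.

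Several other directions have been explored. For two variables, non-negative continuation LORs are known to imply association (Esary and Proschan, 1972). Arjas and Norros (1984) and Shaked and Shanthikumar (1990) gave criteria for lifetimes; these condition on the observed history, so the future values have already been summed out. Total positivity has been imposed on integrals of the density (Lee, 1985) and on conditional distributions (Fuchs and Wang, 2026). Mayers et al. (2026) extend the FKG theorem to non-distributive lattices, but for a positive table their hypothesis is again MTP$_2$. We know of no result that says which conditional generalized LORs, or which scaled interactions, imply association in higher dimensions.

This paper answers that question for tables with positive cell probabilities. Theorem 1 is an association theorem in which each variable carries a tree of intervals. It contains the FKG and Holley criteria, and it covers continuation logits, under which no variable need be stochastically increasing in the others. Theorem 2 shows that, for three or more variables, binary trees give the weakest sufficient conditions obtainable by assigning a family of logits to each variable. Theorem 3 determines the admissible Cressie–Read divergences for every set of logit types. For all but two of these sets it does so for arbitrary scales. In particular, the Kullback–Leibler scale is the only one on which the types L, C and R can be mixed freely.

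Section 2 fixes the notation and Section 3 proves the association theorem. The choice of logits is treated in Section 4 and the choice of divergence in Section 5. Section 6 gives an application to RC models whose scores are not ordered. The counterexamples are constructed in the Appendix.

## 2. Preliminaries

Let $X=(X_1,\dots,X_d)$, where $X_k$ takes values in $\{1,\dots,I_k\}$ and $I_k\ge2$. All cell probabilities $\pi(x)$ are assumed strictly positive. We write $X_{-k}$ for the variables other than $X_k$, and $(a,b]$ for $\{a+1,\dots,b\}$. The word increasing is used in the weak sense.

### 2.1. Generalized logits and scaled interactions

For a variable with $I$ categories, a *logit* at the cut point $i$ compares two adjacent intervals $A_0=(a,i]$ and $A_1=(i,b]$, where $0\le a<i<b\le I$. We denote it by $(a,i,b)$ and say that it *covers* the cut points $j$ with $a<j<b$. A *logit family* is any set of logits. The four usual types have one logit at each cut point:

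$$
\mathrm L:(i-1,i,i+1),\qquad \mathrm G:(0,i,I),\qquad \mathrm C:(i-1,i,I),\qquad \mathrm R:(0,i,i+1).
$$

A *scale* is a continuous, strictly increasing function $F$ on $(0,\infty)$. For a $\phi$-divergence it is $F=\phi'$. The divergences of Cressie and Read (1984) give $F_\lambda(u)=(u^\lambda-1)/\lambda$, with $F_0=\log$. In a two-way table let

$$
\varrho(A,B)=\frac{P(X_1\in A,\,X_2\in B)}{P(X_1\in A)\,P(X_2\in B)} .
$$

Following Forcina and Kateri (2019), the interaction of a row logit $(A_0,A_1)$ and a column logit $(B_0,B_1)$ is

$$
\gamma=F[\varrho(A_1,B_1)]-F[\varrho(A_0,B_1)]-F[\varrho(A_1,B_0)]+F[\varrho(A_0,B_0)]. \tag{1}
$$

For $F=\log$ this is the LOR. If $X_2$ is binary then, on every scale, $\gamma$ has the sign of $P(X_2=2\mid X_1\in A_1)-P(X_2=2\mid X_1\in A_0)$.

In a $d$-way table we assign a family $\mathcal S_k$ to each $X_k$. For each pair $k\ne l$ and each value of the other variables, we compute (1) in the conditional table of $(X_k,X_l)$, for all logits of $\mathcal S_k$ and $\mathcal S_l$. These numbers are the *conditional interactions*, or the *conditional LORs* when $F=\log$.

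### 2.2. Association and Holley's inequality

The vector $X$ is *associated* if $\operatorname{Cov}\{f(X),g(X)\}\ge0$ for all increasing $f,g$ (Esary et al., 1967). For a single variable this always holds, by Chebyshev's inequality. We use the following known result.

**Lemma 1** (Holley, 1974; Georgii et al., 2001, Theorem 4.8). *Let $Y$ have positive probabilities on a finite product of chains. Suppose that, for each $m$, the law of $Y_m$ given $Y_{-m}=y$ is stochastically increasing in $y$. Then $E\{h(Y)\mid Y_k=s\}$ is increasing in $s$, for every $k$ and every increasing $h$.*

Indeed, two Gibbs samplers for $Y_{-k}$, run at $Y_k=s$ and $Y_k=s+1$, can be coupled so that they remain ordered.

## 3. A new class of positively dependent tables

### 3.1. Trees and boxes

A *tree* on $\{1,\dots,I\}$ is obtained by splitting this set into two or more intervals, its children, and splitting these in turn until only singletons remain. Its *nodes* are the whole set and all the intervals so obtained.

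Fix a tree for each variable. A *box* is an event $Q=\{X_1\in N_1,\dots,X_d\in N_d\}$, where each $N_k$ is a node of the $k$-th tree. Coordinate $k$ is *free* in $Q$ if $N_k$ is not a singleton. In that case $Y_k$ denotes the rank, from left to right, of the child of $N_k$ that contains $X_k$.

**Definition.** A table is *tree-positive* if, conditionally on any box with exactly two free coordinates $k$ and $l$, each of $Y_k$ and $Y_l$ is stochastically increasing in the other.

This condition involves only the distribution of two variables given the exact values of all the others. For the flat trees, which split the categories into singletons at once, it is the hypothesis of Lemma 1.

A binary tree is a system of nested dichotomies and has one logit at each cut point; see Cazzaro and Colombi (2008) for parameters of this kind. For binary trees, tree-positivity says exactly that the conditional LORs of these logits are non-negative. Type C corresponds to splitting off the lowest category at each step, and type R to splitting off the highest.

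### 3.2. An association theorem

**Theorem 1.** *In a tree-positive table the following hold.*

*(i) For every box $Q$, every free coordinate $k$ and every increasing $f$, $E\{f(X)\mid Q,Y_k=s\}$ is increasing in $s$.*

*(ii) $X$ is associated conditionally on every box. In particular, $X$ is associated.*

*(iii) Every marginal table is tree-positive.*

*If the trees are binary, (ii) is equivalent to tree-positivity.*

*Proof.* We prove (i) by induction on the number of cells of $Q$. It is clear when $Q$ has only one free coordinate. Otherwise let $Y$ be the vector of the ranks of all free coordinates. Fixing one or more components of $Y$ turns $Q$ into a smaller box, in which the other components keep their meaning. We use this in two ways.

First, $h(y)=E\{f(X)\mid Q,Y=y\}$ is increasing in each $y_k$. This is the induction hypothesis for the box obtained by fixing $Y_{-k}$.

Second, for distinct free coordinates $k$ and $m$, the probability $P(Y_m>t\mid Q,Y_{-m}=y)$ is increasing in $y_k$. If $k$ and $m$ are the only free coordinates, this is the definition of tree-positivity. If there are others, fix their ranks. On $Q$ the event $\{Y_m>t\}$ has the form $\{X_m>c\}$, so the induction hypothesis applies to its indicator.

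Thus the law of $Y$ given $Q$ satisfies the hypothesis of Lemma 1, and applying that lemma to $h$ gives (i).

For (ii) we use induction again, the case of a single cell being trivial. For a free coordinate $k$,

$$
\operatorname{Cov}(f,g\mid Q)=E\{\operatorname{Cov}(f,g\mid Q,Y_k)\mid Q\}+\operatorname{Cov}\{E(f\mid Q,Y_k),E(g\mid Q,Y_k)\mid Q\}.
$$

The first term is non-negative by induction. The second is non-negative by (i) and Chebyshev's inequality.

A box of a marginal table is a box of the full table in which the omitted variables are unrestricted. Hence (iii) follows from (i), applied to the indicators of the events $\{X_l>c\}$.

Finally, for binary trees $Y_k$ and $Y_l$ are binary increasing functions of $X$. Under (ii) their covariance given $Q$ is non-negative, and so is their LOR. $\Box$

**Corollary 1.** *Let all logits be of type C. The conditional LORs are all non-negative if and only if $X$ is associated given every event of the form*

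$$
\{X_k=x_k \text{ for } k\in J,\ \ X_k\ge x_k \text{ for } k\notin J\},\qquad J\subseteq\{1,\dots,d\}.
$$

*In that case the conditional LORs of every marginal table are non-negative too.*

### 3.3. Continuous variables

The continuous counterpart of a CC odds ratio is the cross-ratio of survival analysis (Oakes, 1989). For a density $p$ on $[0,1]^d$, let $S_k(x)$ be the integral of $p$ in its $k$-th argument from $x_k$ to $1$. Define $S_{kl}$ by integrating two arguments in the same way. The cross-ratio of $X_k$ and $X_l$ given the other variables is $pS_{kl}/(S_kS_l)$.

**Proposition 1.** *Let $p$ be continuous and positive on $[0,1]^d$, with $pS_{kl}\ge S_kS_l$ for all $k\ne l$. Then every marginal density satisfies the same inequalities, and $X$ is associated.*

*Proof.* Let $\mathcal K(p)$ be the set of continuous $f$ such that $fS_k\le\int_{x_k}^1fp\,dx_k$ for every $k$. It contains the continuous increasing functions.

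Suppose first that $d=1$, and put $\bar f(t)=E(f\mid X>t)$. The derivative of $S_1\bar f\bar g$ is $p\{(\bar f-f)(\bar g-g)-fg\}$. Integration gives the identity of Efron and Johnstone (1990), and hence, for $f,g\in\mathcal K(p)$,

$$
\operatorname{Cov}(f,g)=E\{(\bar f-f)(\bar g-g)\}\ge0. \tag{2}
$$

For general $d$ put $m_k=S_k/p$. The hypothesis says that, for fixed $x_k$, the function $m_k$ belongs to the set $\mathcal K$ of the conditional density given $X_k=x_k$. Let $\tilde p$ be the density of $X_{-l}$, and let $\tilde f=E(f\mid X_{-l})$ with $f\in\mathcal K(p)$. For $k\ne l$, applying (2) in the variable $x_l$ gives

$$
\int_{x_k}^1\tilde f\tilde p\,dx_k\ \ge\ \int_0^1 f\,m_k\,p\,dx_l\ \ge\ \tilde f\int_0^1m_k\,p\,dx_l\ =\ \tilde f\int_{x_k}^1\tilde p\,dx_k .
$$

Thus $\tilde f\in\mathcal K(\tilde p)$.

For $j\ne l$, the conditional density given $X_j=x_j$ also satisfies the hypothesis, so we may apply this conclusion to it with $f=m_j$. Since $\tilde m_j=\int_{x_j}^1\tilde p\,dx_j/\tilde p$, we find that $\tilde p$ satisfies the hypothesis.

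By (2) in the variable $x_l$, $\operatorname{Cov}(f,g)\ge\operatorname{Cov}(\tilde f,\tilde g)$ for $f,g\in\mathcal K(p)$. The right side is non-negative by induction on $d$. Continuous increasing functions suffice for association (Esary et al., 1967). $\Box$

## 4. The choice of logits

We now allow arbitrary logit families, with any number of logits at each cut point. Call a family $\mathcal S$ *nestable* if every non-empty set $U$ of cut points contains a point at which some logit of $\mathcal S$ covers no other point of $U$. The types L, C and R are nestable. Type G is not nestable when $I\ge3$.

Call a function $h$ *logit-increasing* if

$$
E(h\mid X_k\in A_0,\,X_{-k}=x_{-k})\le E(h\mid X_k\in A_1,\,X_{-k}=x_{-k}) \tag{3}
$$

for all $k$, all $x_{-k}$ and all logits $(A_0,A_1)$ of $\mathcal S_k$. Adding $\delta\sum_kx_k$ to $h$, for any $\delta>0$, makes all these inequalities strict.

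**Lemma 2.** *Let $F$ be any scale. Suppose that the conditional interactions of $X$ are strictly positive, a condition that is void if $d=1$. Suppose also that $f$ and $g$ are logit-increasing and $\operatorname{Cov}(f,g)<0$. Then there are negatively correlated binary variables $Z_1,Z_2$ such that all conditional interactions of $(X,Z_1,Z_2)$ are non-negative.*

*Proof.* We may assume that (3) is strict for $f$ and $g$. Given $X$, let $Z_1,Z_2$ be independent indicators with means $\frac12+\varepsilon f(X)$ and $\frac12+\varepsilon g(X)$. Their conditional interactions vanish, and their covariance is $\varepsilon^2\operatorname{Cov}(f,g)<0$.

As $\varepsilon\downarrow0$, the law of $X$ given one or both of the $Z$'s tends to the law of $X$. Hence, for small $\varepsilon$, the interactions among the $X_k$ remain positive, and (3) holds for $f$ also conditionally on $Z_2$. By the remark after (1), the interactions of $X_k$ with $Z_1$ are then positive. The same argument applies to $Z_2$. $\Box$

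The next lemma is proved in the Appendix.

**Lemma 3.** *If the family $\mathcal S$ of a single variable is not nestable, then under some positive distribution there are two logit-increasing functions with negative covariance.*

**Theorem 2.** *Fix $d\ge3$, the sizes $I_1,\dots,I_d$ and logit families $\mathcal S_1,\dots,\mathcal S_d$. Let $\mathcal P$ be the set of positive tables whose conditional LORs are all non-negative. The following are equivalent.*

*(a) Every table in $\mathcal P$ is associated.*

*(b) In every table of $\mathcal P$, $\operatorname{Cov}(X_k,X_l)\ge0$ for all $k,l$.*

*(c) Every $\mathcal S_k$ is nestable.*

*(d) There are binary trees, one for each variable, for which every table in $\mathcal P$ is tree-positive.*

*The implications (c) $\Rightarrow$ (d) $\Rightarrow$ (a) hold for all $d$.*

*Proof.* Theorem 1 gives (d) $\Rightarrow$ (a), and (a) $\Rightarrow$ (b) is trivial.

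(b) $\Rightarrow$ (c). Suppose that $\mathcal S_1$ is not nestable, and obtain $(X_1,Z_1,Z_2)$ from Lemmas 3 and 2. Put $X_2=1$ if $Z_1=0$; otherwise draw $X_2$ uniformly from $(1,I_2]$, independently of everything else. Define $X_3$ from $Z_2$ in the same way, and let any further variables be independent. Then $\operatorname{Cov}(X_2,X_3)<0$.

Condition on $X_3$ and take a logit $(B_0,B_1)$ of $X_2$. The law of $X_1$ given $B_1$ is its law given $Z_1=1$. Its law given $B_0$ is a mixture of its laws given $Z_1=0$ and $Z_1=1$. Odds under a mixture lie between the odds under its components, so the conditional LORs of $(X_1,X_2)$ are non-negative. The same holds for $(X_1,X_3)$, and all other conditional LORs vanish. Hence (b) fails.

(c) $\Rightarrow$ (d). Let $\mathcal S$ be nestable. Remove the cut points one at a time, always choosing one that has a logit covering no other remaining point, and select that logit. Build a binary tree by splitting each node $(a,b]$ at the cut point $i$, with $a<i<b$, that was removed last. Each of $a$ and $b$ is $0$, $I$ or a point removed after $i$. The selected logit $(a',i,b')$ therefore satisfies $a\le a'$ and $b'\le b$.

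Write $\bar h$ for the averages of a function $h$ under some positive weights, and suppose that $\bar h(A_0)\le\bar h(A_1)$ for all selected logits. We claim that, for every node $(a,b]$,

$$
\bar h(a,c]\le\bar h(c,b]\qquad\text{whenever } a<c<b. \tag{4}
$$

Assume (4) for the two children. Then

$$
\bar h(a,i]\le\bar h(a',i]\le\bar h(i,b']\le\bar h(i,b],
$$

which is (4) for $c=i$. For $c<i$ we obtain $\bar h(a,c]\le\bar h(a,i]\le\bar h(a,b]$, which gives (4). The case $c>i$ is symmetric, and the claim follows by induction.

In a two-way table, fix a column logit $(B_0,B_1)$. Take the weights $P(X_1=x,X_2\in B_0)$ and put

$$
h(x)=P(X_1=x,X_2\in B_1)/P(X_1=x,X_2\in B_0).
$$

A row logit has a non-negative LOR exactly when $\bar h(A_0)\le\bar h(A_1)$. By (4), non-negativity is preserved when the row family is replaced by the logits of its tree. Doing the same for the columns, in every conditional table, proves (d). $\Box$

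**Remark 1.** A family with exactly one logit at each cut point is nestable if and only if no two of its logits cover each other's cut points. Necessity is clear. Conversely, suppose that $u_1<\dots<u_m$ violate the definition, and take the least $r$ for which the logit at $u_r$ covers $u_{r-1}$. Then the logit at $u_{r-1}$ must cover $u_r$.

## 5. The choice of divergence

### 5.1. Two-way tables

For cut points $i,j$, let $\varrho_{uv}=\varrho(A_u,B_v)$ be the four ratios that belong to the continuation logits at $i$ and $j$. The CC LOR is non-negative exactly when $\varrho_{00}\varrho_{11}\ge\varrho_{01}\varrho_{10}$. The next lemma uses the sign argument of Rom and Sarkar (1992) and Forcina and Kateri (2019, Section 4.2).

**Lemma 4.** *Suppose that each variable has type L or C and that all interactions are non-negative on some scale. Then, for each row logit, $X_2$ is stochastically larger given $X_1\in A_1$ than given $X_1\in A_0$, and likewise with the variables exchanged. Moreover, $\varrho_{11}\ge\max(1,\varrho_{01},\varrho_{10})$ at all cut points.*

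*Proof.* Let $D(j)=P(X_2\le j\mid X_1\in A_1)-P(X_2\le j\mid X_1\in A_0)$, so that $D(0)=D(I_2)=0$. Suppose that $\max D>0$. Let $j$ be the least maximizer and let $(a,j,b)$ be the column logit at $j$. Then $D(j)-D(a)>0$ and $D(b)-D(j)\le0$. This means that $\varrho(A_1,B_0)>\varrho(A_0,B_0)$ and $\varrho(A_1,B_1)\le\varrho(A_0,B_1)$. Hence $\gamma<0$, a contradiction.

It follows that $\varrho_{11}\ge\varrho_{01}$, directly for type C and by averaging for type L. Symmetrically, $\varrho_{11}\ge\varrho_{10}$. Since $\varrho((i-1,I_1],(j,I_2])$ is an average of $\varrho_{01}$ and $\varrho_{11}$, the ratio $\varrho((i,I_1],(j,I_2])$ increases with $i$. At $i=0$ it equals $1$. $\Box$

The relevant condition on the scale is

$$
F(w)-F(w/s)\le F(v)-F(v/s)\qquad\text{whenever } s\ge1,\ v>0,\ w\ge\max(1,v). \tag{5}
$$

Because $F_\lambda(w)-F_\lambda(w/s)=w^\lambda\{F_\lambda(1)-F_\lambda(1/s)\}$, the scale $F_\lambda$ satisfies (5) exactly when $\lambda\le0$.

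**Proposition 2.** *A two-way table with non-negative interactions has non-negative CC LORs in each of the following cases.*

*(i) The type is CC and $F$ satisfies (5).*

*(ii) The type is LL, LC, CL or CC, and $F=F_\lambda$ with $\lambda\le0$.*

*Proof.* (i) By Lemma 4 we may take $w=\varrho_{11}$, $v=\varrho_{10}$ and $s=\varrho_{11}/\varrho_{01}$ in (5). Then

$$
F(\varrho_{00})\ge F(\varrho_{10})-\{F(\varrho_{11})-F(\varrho_{01})\}\ge F(\varrho_{01}\varrho_{10}/\varrho_{11}).
$$

(ii) If $\varrho_{00}\ge\min(\varrho_{01},\varrho_{10})$, the result follows from Lemma 4, so assume the contrary. Partition $(i,I_1]$ into singletons if the row type is L, and leave it whole if the type is C. Draw a part $A$ with probability proportional to $P(X_1\in A)$. Draw a part $B$ of $(j,I_2]$ in the same way, independently. Put

$$
M=\frac{\varrho(A,\{j\})}{\varrho_{00}},\qquad N=\frac{\varrho(\{i\},B)}{\varrho_{00}},\qquad W=\frac{\varrho(A,B)}{\varrho_{00}}.
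$$

Then $M$ and $N$ are independent, $EM=\varrho_{10}/\varrho_{00}>1$, $EN=\varrho_{01}/\varrho_{00}>1$ and $EW=\varrho_{11}/\varrho_{00}$. We must show that $EW\ge EM\,EN$.

Summing interactions over consecutive cut points of the variables of type L, and rescaling, gives $F_\lambda(W)\ge F_\lambda(M)+F_\lambda(N)$. For $\lambda=0$ this says that $W\ge MN$, which suffices. For $\tau=-\lambda>0$ it says that

$$
W^{-\tau}\le M^{-\tau}+N^{-\tau}-1=(MN)^{-\tau}(1-z),\qquad z=(M^\tau-1)(N^\tau-1).
$$

Hence $z<1$ and, by convexity, $W\ge MN(1-z)^{-1/\tau}\ge MN(1+z/\tau)$. Therefore

$$
EW\ge EM\,EN+\tau^{-1}E(M^{1+\tau}-M)\,E(N^{1+\tau}-N).
$$

The last two expectations are positive by Jensen's inequality. $\Box$

### 5.2. Multiway tables

The converse results rest on the following construction, given in the Appendix.

**Lemma 5.** *Let $s>1$, $0<v<t<w$ and $\Delta=F(w)-F(w/s)-F(v)+F(v/s)$. Let $\sigma\in\{1,-1\}$ satisfy $\sigma\Delta>0$ and $\sigma(t-1)\ge0$. Then there is a $4\times4\times2\times2$ table with non-negative conditional interactions in which the two binary variables are negatively correlated. Its first two variables have types C, C if $\sigma=1$, and types C, R if $\sigma=-1$.*

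Let $\mathcal L$ be a non-empty subset of $\{\mathrm L,\mathrm G,\mathrm C,\mathrm R\}$. Say that $(F,\mathcal L)$ has the *FKG property* if non-negative conditional interactions on the scale $F$ imply association for positive tables of all dimensions and sizes, whenever each variable has a type in $\mathcal L$.

**Theorem 3.** *Let $F$ be a scale.*

*(a) If $\mathrm G\in\mathcal L$, the FKG property fails.*

*(b) If $\mathcal L=\{\mathrm L\}$, it holds.*

*(c) If $\mathcal L=\{\mathrm C\}$ or $\{\mathrm R\}$, it holds if and only if $F$ satisfies (5).*

*(d) If $\mathcal L=\{\mathrm C,\mathrm R\}$ or $\{\mathrm L,\mathrm C,\mathrm R\}$, it holds if and only if $F=a+b\log$ for some constants $a$ and $b>0$.*

*(e) If $\mathcal L=\{\mathrm L,\mathrm C\}$ or $\{\mathrm L,\mathrm R\}$, and $F=F_\lambda$, it holds if and only if $\lambda\le0$.*

*Each failure listed above occurs in a table with at most four variables, two of which are binary and negatively correlated.*

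*Proof.* Reversing the categories of all variables exchanges C with R and preserves both association and the signs of the interactions. So in (c) and (e) only C needs to be considered. Note also that all four types coincide for a binary variable.

(a) Apply Lemma 2 to one uniform variable with three categories and type G, with $f=(0,-1,1)$ and $g=(-1,1,0)$. These functions are logit-increasing and have covariance $-1/3$.

(b) By Lemma 4 the table is tree-positive for the flat trees, and Theorem 1 applies.

(c) Sufficiency follows from Proposition 2(i), applied to every conditional table, and Corollary 1. If (5) fails, then $\Delta>0$ for some $s>1$ and $v<w$, and by continuity we may take $w>1$. Apply Lemma 5 with $\sigma=1$ and $\max(1,v)<t<w$.

(d) Sufficiency follows from Theorem 2. Conversely, if the FKG property holds, Lemma 5 with $t=1$ and both values of $\sigma$ forces $\Delta=0$ whenever $v<1<w$ and $s>1$. By continuity, $F(u)-F(u/s)$ does not depend on $u$. Thus $x\mapsto F(e^x)-F(1)$ is continuous and additive, and hence linear.

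(e) Sufficiency follows from Proposition 2(ii) and Corollary 1. Necessity follows from (c). $\Box$

**Remark 2.** Forcina and Kateri (2019) gave an example, with $\lambda=16$, in which non-negative CC interactions do not imply non-negative CC LORs. By Proposition 2, Corollary 1 and Theorem 3(c), such examples exist exactly when $\lambda>0$.

**Remark 3.** For a general scale in case (e), condition (5) is necessary. We have not determined whether it is sufficient.

## 6. Application

In a two-way table the CC odds ratio at $(i,j)$ equals

$$
\sum_{x>i}\sum_{y>j}w_x\,w'_y\,\frac{\pi_{ij}\pi_{xy}}{\pi_{xj}\pi_{iy}}, \tag{6}
$$

where $w_x=P(X_1=x\mid X_1>i,X_2=j)$ and $w'_y=P(X_2=y\mid X_1=i,X_2>j)$. The FKG theorem requires every odds ratio in this sum to be at least one. Corollary 1 requires this only of their average. The difference is visible in the mobility data of Mosteller (1968) analysed by Forcina and Kateri (2019): three of the sixteen observed local odds ratios are below one, while all sixteen CC odds ratios exceed 1.6.

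For multiway RC models, (6) leads to association without ordered scores.

**Corollary 2.** *Suppose that*

$$
\log\pi(x)=\sum_k\alpha_k(x_k)+\sum_{k<l}\psi_{kl}\,\mu_{kl}(x_k)\,\mu_{lk}(x_l),\qquad\psi_{kl}\ge0,
$$

*and that $\mu_{kl}(i)\le E\{\mu_{kl}(X_k)\mid X_k>i,X_{-k}=x_{-k}\}$ for all $k\ne l$, $i<I_k$ and $x_{-k}$. Then $X$ is associated, and every marginal table has non-negative conditional CC LORs.*

*Proof.* In a conditional table of $(X_k,X_l)$, the odds ratios in (6) are

$$
\exp[\psi_{kl}\{\mu_{kl}(x)-\mu_{kl}(i)\}\{\mu_{lk}(y)-\mu_{lk}(j)\}].
$$

The exponent has non-negative mean under the weights $w_xw'_y$. By Jensen's inequality (6) is at least one, and Corollary 1 applies. $\Box$

For example, let every variable have three categories, constant main effects and scores $\mu=(1,0,2)$. Given the other variables, the probabilities of $X_k$ are proportional to $(e^H,1,e^{2H})$, where $H=\sum_{l\ne k}\psi_{kl}\mu(x_l)\ge0$ and $\psi_{lk}=\psi_{kl}$. The third category is at least as likely as the second, so the condition of Corollary 2 holds. The model is therefore associated in every dimension and for all $\psi_{kl}\ge0$.

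Yet if $\psi_{kl}>0$, raising $x_l$ from 1 to 2 lowers $H$, and with it the conditional probability that $X_k=3$. For the given order of the categories, the model satisfies neither MTP$_2$ nor Holley's condition.

## Appendix

### Proof of Lemma 3

Let $U=\{u_1<\dots<u_m\}$ violate the definition of nestability. Every logit of $\mathcal S$ at $u_r$ then covers $u_{r-1}$ or $u_{r+1}$; if $m=1$, there is no logit at $u_1$. Covering $u_{r-1}$ means that $u_{r-1}\in A_0$, and covering $u_{r+1}$ means that $u_{r+1}+1\in A_1$.

For small $\varepsilon>0$ take probabilities proportional to

$$
p_i=\varepsilon\ \ (i<u_1),\qquad p_{u_1}=1,\qquad p_{u_1+1}=\varepsilon,\qquad p_{i+1}=p_i^4\ \ (i>u_1).
$$

Put $f_i=g_i=i-u_1$ for $i\le u_1$, and put $f_{u_1+1}=\varepsilon^{-1/2}$ and $g_{u_1+1}=-1$. For a cut point $i>u_1$ outside $U$, put $f_{i+1}=g_{i+1}=1/p_i$. For $i=u_r$ with $r\ge2$, write $v=u_{r-1}$ and give the two functions, at category $i+1$,

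$$
\text{the low value }\ \frac1{p_v}\qquad\text{and}\qquad\text{the high value }\ \frac{p_{v+1}}{p_v\,p_{i+1}} .
$$

The low value goes to $f$ if $r$ is even and to $g$ if $r$ is odd.

For $j>u_1+1$, the numbers $p_jf_j$, $p_jg_j$ and $p_jf_jg_j$ lie in $(0,\varepsilon]$. Hence

$$
\sum_j p_j=1+O(\varepsilon),\quad \sum_j p_j|f_j|=O(\varepsilon^{1/2}),\quad \sum_j p_j|g_j|=O(\varepsilon),\quad \sum_j p_jf_jg_j=-\varepsilon^{1/2}+O(\varepsilon).
$$

The covariance is therefore negative for small $\varepsilon$.

Let $h$ be $f$ or $g$. We may assume that $\sum_j p_j|h_j|\le1/2$ and that $\sum_{j>i}p_j\le2p_{i+1}$ for $i\ge u_1$. It remains to check that $\bar h(A_0)\le\bar h(A_1)$ for each logit $(a,i,b)$ of $\mathcal S$.

Suppose that $i<u_1$. If $b\le u_1$, then $h$ is increasing on $(a,b]$. Otherwise $u_1\in A_1$, so $\bar h(A_1)\ge-1/2$, while $\bar h(A_0)\le-1$.

Suppose that $i=u_1$. Then $\bar h(A_0)\le0$, and $f$ is positive on $A_1$. The only negative term of $\sum_{j\in A_1}p_jg_j$ is $-\varepsilon$. It is cancelled by the term at $u_2+1\in A_1$, which equals $\varepsilon$.

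Suppose that $i>u_1$. Now $h$ is positive on $A_1$, so

$$
\bar h(A_0)\le\frac1{2p_j}\quad\text{for every } j\in A_0,\qquad\qquad \bar h(A_1)\ge\frac{p_nh_n}{2p_{i+1}}\quad\text{for every } n\in A_1 .
$$

There are three cases.

- If $h_{i+1}$ is not a low value, then $h_{i+1}\ge1/p_i$, since a high value is at least $p_i/p_{i+1}$. Take $j=i$ and $n=i+1$.
- If it is a low value, with $i=u_r$, and $u_{r-1}\in A_0$, take $j=u_{r-1}$ and $n=i+1$.
- If it is a low value and $u_{r-1}\notin A_0$, then $n=u_{r+1}+1$ lies in $A_1$. There $h$ takes a high value, so $p_nh_n=p_{i+1}/p_i$. Take $j=i$.

In each case the two bounds give the required inequality. $\Box$

### Proof of Lemma 5

We construct a $4\times4$ table, working with continuation logits for both variables. When $\sigma=-1$, the columns are reversed at the end.

*The table.* Let $e=1$ if $\sigma=1$ and $e=0$ otherwise. Choose $\alpha\in(1,s)$ so close to $1$ that $\beta=w/(t\alpha)$ satisfies

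$$
\beta>1,\qquad 1/\alpha+1/\beta>1. \tag{7}
$$

Put $\alpha'=\alpha/s<1$ and $\beta'=v/(t\alpha)<1$. Take three independent pairs of indicators $(\xi_1,\zeta_1)$, $(\xi_3,\zeta_2)$ and $(\xi_2,\zeta_3)$, such that $\xi_1,\xi_2,\zeta_1,\zeta_2$ have mean $\omega$, $E(\xi_1\zeta_1)=t\omega^2$, and

$$
\begin{aligned}
E(\zeta_2\mid\xi_3=e)&=\alpha\omega, & E(\zeta_2\mid\xi_3\ne e)&=\alpha'\omega,\\
E(\xi_2\mid\zeta_3=e)&=\beta\omega, & E(\xi_2\mid\zeta_3\ne e)&=\beta'\omega .
\end{aligned}
$$

For small $\omega>0$ such pairs exist and have positive cell probabilities, with $P(\xi_3=e)=(1-\alpha')/(\alpha-\alpha')$ and $r=P(\zeta_3=e)=(1-\beta')/(\beta-\beta')$. Let $P_0$ be the law of

$$
X_1=1+\xi_1+\xi_1\xi_2+\xi_1\xi_2\xi_3,\qquad X_2=1+\zeta_1+\zeta_1\zeta_2+\zeta_1\zeta_2\zeta_3 .
$$

The interaction $\gamma_{ij}$ compares the values of $\xi_i$ and $\zeta_j$ when all earlier indicators equal one. Each of its four ratios is a product of factors from the three pairs.

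If $\xi_i$ and $\zeta_j$ form a pair, the ratios are proportional to those of that pair. Then $\gamma_{ij}$ has the sign of the pair's covariance, so $\sigma\gamma_{ij}\ge0$. At $(3,3)$ the ratios are $w$, $w/s$, $v$ and $v/s$, and $\gamma_{33}=\Delta$. In the other five positions the ratios depend on at most one of $\xi_i$ and $\zeta_j$, so $\gamma_{ij}=0$.

For small $\theta>0$, obtain $P_\theta$ by subtracting $\sigma\theta$ from the cells $(3,3)$ and $(4,4)$ and adding it to the cells $(3,4)$ and $(4,3)$. The margins are unchanged, and so are all interactions except $\gamma_{33}$. Thus $\sigma\gamma_{ij}\ge0$ still holds for all $i,j$.

*The functions.* Write

$$
D_ih(y)=E_\theta(h\mid X_1>i,X_2=y)-h(i,y),\qquad D'_jh(x)=E_\theta(h\mid X_1=x,X_2>j)-h(x,j).
$$

Let $f_0=E(\xi_3\mid X_1,X_2)$ and $g_0=E(\zeta_3\mid X_1,X_2)$, both computed in the original construction. For $x\ge3$ we have $f_0(x,y)=1\{x=4\}$. For $x\le2$ we have

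$$
f_0(x,y)=E(\xi_3\mid X_2=y)=E_0(f_0\mid X_1\ge3,X_2=y).
$$

The following properties result.

- $D_1f_0=O(\theta)$ and $D_3f_0=1$.
- $D_2f_0(y)\ge0$ except at $y=3+e$. There it equals $-\kappa$, where $\kappa=\theta/P_0(X_1\ge3,X_2=3+e)=\theta/(t\omega^4\beta r)$.
- $D'_1f_0=D'_3f_0=0$.
- $\sigma D'_2f_0(x)$ vanishes for $x\ge3$. For $x\le2$ it is a positive constant not depending on $\theta$.

With $\chi=1\{X_1=2,X_2\ge3\}=\xi_1(1-\xi_2)\zeta_1\zeta_2$, define

$$
f=f_0-\kappa\chi+K\theta(\xi_1+\sigma\zeta_1).
$$

The term $-\kappa\chi$ adds $\kappa$ to $D_2$ at $y=3,4$. Its only other effects are changes of order $\theta$ in $D_1$, in $D'_1$, and in $D'_2$ at $x=2$. The last term adds $K\theta$ to $D_1$ and to $\sigma D'_1$, and changes nothing else. For a large fixed $K$ and small $\theta$ we therefore have

$$
D_if\ge0,\qquad\sigma D'_jf\ge0\qquad\text{for all } i,j. \tag{8}
$$

Define $g$ from $g_0$ in the same way, exchanging the roles of the two variables. Then $\sigma g$ also satisfies (8).

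*The covariance.* On the four modified cells, $f$ and $g$ differ by constants from $1\{x=4\}$ and $1\{y=4\}$. Hence $\operatorname{Cov}_\theta(f,g)=\operatorname{Cov}_0(f,g)-\sigma\theta$.

The three pairs remain independent given $(X_1,X_2)$, so $\operatorname{Cov}_0(f_0,g_0)=\operatorname{Cov}(\xi_3,\zeta_3)=0$. Also $\xi_1$ and $\zeta_1$ are uncorrelated with $f_0$ and $g_0$. Finally,

$$
\operatorname{Cov}_0(-\kappa\chi,g_0)=-\kappa\operatorname{Cov}(\chi,\zeta_3)=\kappa t\omega^3\operatorname{Cov}(\xi_2,\zeta_3)=\sigma\kappa t\omega^4r(\beta-1)=\sigma\theta(1-1/\beta).
$$

The symmetric term is $\sigma\theta(1-1/\alpha)$. By (7), for small $\theta$,

$$
\operatorname{Cov}_\theta(f,\sigma g)=\theta\,(1-1/\alpha-1/\beta)+O(\theta^2)<0 .
$$

*Strict inequalities.* Fix such a $\theta$, and add a small positive multiple of $x+\sigma y$ to $f$ and to $\sigma g$. This makes (8) strict. Both (8) and the negative covariance then persist for all tables near $P_\theta$.

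With the margins fixed, use $H_{ij}=P(X_1>i,X_2>j)$ as coordinates. The interaction $\gamma_{ij}$ depends only on $H_{ij}$, $H_{i-1,j}$, $H_{i,j-1}$ and $H_{i-1,j-1}$, and it is strictly increasing in $H_{ij}$. Move the $H_{ij}$ slightly in the direction $\sigma$, one at a time, in decreasing order of $i+j$. Choose each step small enough to keep the strict inequalities already obtained. This gives a nearby table with $\sigma\gamma_{ij}>0$ for all $i,j$.

If $\sigma=-1$, reverse the columns. This turns their logits into type R and changes the signs of all $\gamma_{ij}$ and $D'_j$. In both cases we now have strictly positive interactions and two logit-increasing functions with negative covariance, so Lemma 2 applies. $\Box$
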